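# Exact Solution and Tail Asymptotics for the Non-Preemptive Multi-Server Priority Queue with Level-Dependent Phase-Type Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-preemptive priority queue with Poisson arrivals, $c$ identical servers, $K$ priority levels and a separate phase-type service-time distribution for each level is solved throughout the ergodic region. The joint queue-length generating function is an ordered product of $K$ finite matrices, constructed level by level from single-variable contour integrals, and it is an algebraic function. For every level, and including all critical parameter values, the waiting-time tail is shown to be asymptotic to $At^{\kappa}e^{-\gamma t}$, with $A>0$ and with $\gamma$ and $\kappa$ determined by scalar equations. The marginal queue-length asymptotics are also obtained. The decay rate $\gamma$ always equals that for a single server of speed $c$, but the exponent $\kappa$ need not. With three levels and exponential service, the middle level has $\kappa=c-1$ on an open set of parameters.

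*MSC classification:* Primary: 90B22; secondary: 60K25, 60F10.

## 1. Introduction

The subject of this paper is the stationary behaviour of the non-preemptive priority queue with any number of servers, any number of priority levels, and service times that depend on the level. Arrivals are Poisson, the servers are identical, and service times are of phase type. We derive the joint probability generating function (PGF) of the queue lengths, and use its analytic structure to find the waiting-time and queue-length tails of every level.

All three features are present in a hospital emergency department, which has many beds, several acuity levels, and treatment times that vary with acuity (see [2] for a queueing model). Since performance targets are often stated as waiting-time percentiles, the tails are of direct interest.

Previous exact analyses give up at least one of these features. For a common exponential service rate, Cohen [5] found the two-level PGF, and Davis [6] and Kella and Yechiali [12] treated the waiting times. Zuk and Kirszenblat [19, 20] obtained explicit two-level probabilities. In [19] they represented them by a pole and a cut, read off the asymptotics, and left open the extension of this analytic approach to more levels. In [21] they expressed the multi-level PGF as a scalar product, and cautioned that the closed form might not survive unequal service rates.

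With several servers and unequal rates, Gail et al. [8], Kao and Narayanan [10] and Sleptchenko [15] deal with two priority levels. The multi-level analyses of Wignall [18] and Sleptchenko et al. [16] are for a single server, and the multi-server method of Harchol-Balter et al. [9] is an approximation for preemptive priorities. Exact tail asymptotics are known for one server (Abate and Whitt [1], Li and Zhao [13]) and for one level (Takahashi [17]). We know of no exact solution with several servers, unequal rates and more than two levels, and of no classification of the tails for that problem.

The difficulty is that the usual reduction to two levels fails. Higher levels cannot be merged, because the order in which they are served affects the mix of clients in service. Lower levels cannot be discarded, because slow low-priority clients can occupy every server. We find that the second effect produces a new tail regime. For a common exponential rate, the power of $t$ in the waiting-time tail is $0$, $-1/2$ or $-3/2$, whatever the number of servers. For unequal exponential rates it can be $c-1$, and this persists under small changes of the parameters. Replacing the servers by one fast server, which is exact for the wait-conditional distribution in the common-rate model, then underestimates the tail by an unbounded factor.

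The main results are Theorem 1 (the exact solution) and Theorem 2 (the classification of the tails). The first shows that the transforms are algebraic. For an algebraic transform, estimates up to constant factors on the real axis are enough to give exact asymptotics, and we obtain such estimates from conservation of work.

Several of the tools are borrowed. Level-by-level censoring is used for one server in [16]. Recovering a matrix factorization from the Laurent coefficients of an inverse is standard for structured Markov chains [4]. Exponential tilting was applied to multi-server queues by Sadowsky [14], and the singularity analysis is that of [7].

Section 2 derives the joint PGF, and Section 3 the marginal transforms and their pole/cut representation. Section 4 finds the position and order of the dominant singularity of the waiting-time transform. The asymptotic limits follow in Section 5, and are checked against independent calculations in Section 6. After the conclusions, two appendices supply the analytic lemmas.

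## 2. Probability Generating Function

There are $c\ge1$ servers and $K\ge1$ levels, level $1$ having the highest priority. Level $k$ has Poisson arrival rate $\lambda_k>0$, and its clients are served in order of arrival. A service is never interrupted, and no server idles while a client waits.

The service time $S_k>0$ of level $k$ is the absorption time of a finite Markov chain. Its transient states are the *phases* of level $k$, and phases that are never visited are discarded. All arrival processes and service times are independent. We set $r_k\equiv\lambda_k\mathbb ES_k/c$ and assume throughout that $r\equiv\sum_kr_k<1$.

A *configuration* is the multiset of the phases of the clients in service. Let $\mathcal E_m$ be the finite set of configurations with $m$ busy servers. A state $x$ consists of a configuration $X$ and the vector $\mathbf n=(n_1,\dots,n_K)$ of the numbers waiting. The state process is an irreducible Markov chain with bounded rates. It is positive recurrent, as Foster's criterion and (19) below with $k=K$ confirm.

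We write $\langle\cdot\rangle$ for the stationary mean, $N_k$ for the number of waiting level-$k$ clients, and $P_{\rm NW}$ for the probability that some server is idle. Let $\mathbf p(\mathbf n)$ be the row vector, indexed by $\mathcal E_c$, of the stationary probabilities with queue lengths $\mathbf n$ and all servers busy. Our aim is to find

$$
\mathbf g(\mathbf z)\equiv\sum_{\mathbf n}\mathbf p(\mathbf n)z_1^{n_1}\cdots z_K^{n_K}.
$$

The full joint PGF is then $P_{\rm NW}+\mathbf g(\mathbf z)\mathbf 1$, where $\mathbf 1$ is a column of ones.

The service data enter through matrices indexed by $\mathcal E_c$. The matrix $D_k$ contains the rates of a service completion followed by the start of a level-$k$ service. The off-diagonal entries of $T$ are the rates of phase changes, and its diagonal is fixed by $(T+D_k)\mathbf 1=0$. Note that $D_k\mathbf 1$ does not depend on $k$.

We shall use the following elementary fact twice.

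**Lemma 1.** *Consider a Markov chain with bounded rates, possibly killed, and a finite set $\mathcal B$ of non-absorbing states. Let $\operatorname{Re}s\ge0$, and suppose that the integrals*

$$
\Phi(s)_{xy}\equiv\int_0^\infty e^{-st}\,\mathbb P_x(\text{the state at time }t\text{ is }y)\,dt,\qquad x,y\in\mathcal B,
$$

*converge absolutely. Then $\Phi(s)$ is invertible. For $s=0$, the matrix $-\Phi(0)^{-1}$ is the sub-generator of the chain watched only while in $\mathcal B$.*

*Proof.* Let $Q$ be the diagonal matrix of total rates on $\mathcal B$, including killing. Let $\mathsf R(s)_{xy}$ be the transform of the first return time from $x$ to $\mathcal B$, on the event that the return is to $y$. Then $\Phi=(sI+Q)^{-1}+\mathsf R\Phi$, so $(sI+Q)(I-\mathsf R)\Phi=I$. The watched chain has sub-generator $Q(\mathsf R(0)-I)$. ∎

### 2.1. Blocks

For $0\le k\le K$, a *$k$-block* starts with all servers busy and $n_1=\dots=n_k=0$. It ends at the first service completion that finds no waiting client of levels $1,\dots,k$. Its duration $\tau_k$ has finite mean, by positive recurrence.

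No client of a level $j>k$ enters service during a $k$-block. Hence $(N_1,\dots,N_k,X)$ evolves independently of the arrivals at those levels, which simply accumulate. For $\operatorname{Re}s\ge0$ and $|z|\le1$, define

$$
\Phi_k(s)_{XX'}\equiv\mathbb E_X\int_0^{\tau_k}e^{-st}\,1\{N_1(t)=\dots=N_k(t)=0,\ X(t)=X'\}\,dt, \tag{1}
$$

and, for $k\ge1$,

$$
G_k(z,s)_{XX'}\equiv\mathbb E_X\int_0^{\tau_k}e^{-st}z^{N_k(t)}\,1\{N_1(t)=\dots=N_{k-1}(t)=0,\ X(t)=X'\}\,dt. \tag{2}
$$

Thus $G_k(0,s)=\Phi_k(s)$. By Lemma 1 we may set $Z_k(s)\equiv\Phi_k(s)^{-1}$. This matrix is continuous for $\operatorname{Re}s\ge0$ and analytic for $\operatorname{Re}s>0$. In particular, $Z_0(s)=sI-T$.

A $k$-block is a succession of $(k-1)$-blocks. Each one after the first begins with a completion that finds $N_1=\dots=N_{k-1}=0$ and $N_k\ge1$. That completion starts a level-$k$ service and lowers $N_k$ by one. The level-$k$ arrivals in a time $u$ have PGF $e^{-\lambda_k(1-z)u}$. Writing $s'\equiv s+\lambda_k(1-z)$ and summing over the $(k-1)$-blocks, we obtain

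$$
G_k(z,s)=\Phi_{k-1}(s')+z^{-1}\left[G_k(z,s)-\Phi_k(s)\right]D_k\Phi_{k-1}(s'). \tag{3}
$$

Introduce the kernel

$$
L_k(z,s)\equiv zZ_{k-1}\big(s+\lambda_k(1-z)\big)-D_k. \tag{4}
$$

Multiplying (3) by $Z_k(s)$ on the left and by $zZ_{k-1}(s')$ on the right gives

$$
Z_k(s)\,G_k(z,s)\,L_k(z,s)=zZ_k(s)-D_k. \tag{5}
$$

The absolute row sums of $\Phi_{k-1}(s')D_k$ are at most $\max_X\mathbb E_X e^{-\tau_{k-1}\operatorname{Re}s'}$. Since $L_k=zZ_{k-1}(s')[I-z^{-1}\Phi_{k-1}(s')D_k]$, it follows that

$$
L_k(z,s)\ \text{is invertible whenever}\ |z|=1\ \text{and}\ \operatorname{Re}s'>0. \tag{6}
$$

### 2.2. Contour Integrals

For $\operatorname{Re}s>0$, property (6) allows us to define

$$
J_{k,m}(s)\equiv\oint_{|z|=1}\frac{dz}{2\pi\mathrm i}\,z^mL_k(z,s)^{-1},\qquad m=-1,0. \tag{7}
$$

The matrix $J_{k,0}(s)$ is invertible. To see this, modify the $k$-block by letting $n_k$ range over all the integers. Every completion that finds $n_1=\dots=n_{k-1}=0$ now starts a level-$k$ service and lowers $n_k$, so the block never ends. For $|z|=1$, the analogue $\tilde G$ of (2) satisfies (3) with the subtracted term $\Phi_k(s)$ omitted. Hence $\tilde G=zL_k^{-1}$, and $J_{k,0}(s)$ is the constant Fourier coefficient of $\tilde G$. It is therefore the matrix of Lemma 1 for the modified chain and the set $\{n_1=\dots=n_k=0\}$.

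By (5), $Z_kG_k=(zZ_k-D_k)L_k^{-1}$ on the unit circle. The left-hand side is an absolutely convergent power series in $z$ with constant term $I$. Equating constant Fourier coefficients gives $I=Z_kJ_{k,0}-D_kJ_{k,-1}$, that is,

$$
Z_k(s)=\left[I+D_kJ_{k,-1}(s)\right]J_{k,0}(s)^{-1}. \tag{8}
$$

Together with (4) and (7), this determines $Z_k$ from $Z_{k-1}$.

### 2.3. Joint Distribution

Let $s_k\equiv\sum_{j>k}\lambda_j(1-z_j)$, and let $\mathbf g_k$ denote $\mathbf g$ evaluated at $z_1=\dots=z_k=0$. Thus $\mathbf g_0=\mathbf g$ and $\mathbf g_K=\mathbf p(\mathbf 0)$.

The time during which all servers are busy is partitioned into $k$-blocks. One begins whenever an arrival takes the last idle server, or a waiting client of a level $j>k$ enters service. Classify the blocks by their initial configuration and initial queue lengths $n_{k+1},\dots,n_K$, and let the row vector $\mathbf b(z_{k+1},\dots,z_K)$ be the generating function of the long-run rates at which they begin.

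A stationary probability is the sum, over block types, of this rate times the mean time that such a block spends in the state. Consequently,

$$
\mathbf g_k=\mathbf b\,\Phi_k(s_k),\qquad \mathbf g_{k-1}=\mathbf b\,G_k(z_k,s_k).
$$

Eliminating $\mathbf b$ and using (5), we find, on the closed unit polydisc,

$$
\mathbf g_{k-1}\left[z_kZ_{k-1}(s_{k-1})-D_k\right]=\mathbf g_k\left[z_kZ_k(s_k)-D_k\right]. \tag{9}
$$

The determinant of the matrix on the left is not identically zero, by (6) with $z_k=-1$.

It remains to find $\mathbf p(\mathbf 0)$. Restrict the generator of the queue to the finite set $\mathcal E_0\cup\dots\cup\mathcal E_c$ of states with nobody waiting, and replace its $\mathcal E_c\times\mathcal E_c$ block by $-Z_K(0)$. Call the result $\mathcal Q$.

Excursions from this set leave and return through $\mathcal E_c$. By Lemma 1, $\mathcal Q$ is therefore the irreducible generator of the queue watched while nobody waits. The stationary probabilities $\mathbf p_m$ of the sets $\mathcal E_m$, with $\mathbf p_c=\mathbf p(\mathbf 0)$, form the unique solution of

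$$
(\mathbf p_0,\dots,\mathbf p_c)\,\mathcal Q=0,\qquad\sum_{m<c}(c-m)\,\mathbf p_m\mathbf 1=c(1-r). \tag{10}
$$

The normalization is Little's law for the servers.

A function is *algebraic* if it satisfies a non-trivial polynomial equation whose coefficients are polynomials in its arguments. Appendix A shows that (7) is algebraic in $s$ whenever $Z_{k-1}$ is. By induction from (8), every $Z_k$ is algebraic. We have established the following result.

**Theorem 1.** *Consider the queue above, with any $c$ and $K$, Poisson arrivals, phase-type service times and $r<1$. Starting from $Z_0(s)=sI-T$, equations (4), (7) and (8) define $Z_1,\dots,Z_K$ for $\operatorname{Re}s>0$, and these extend continuously to $\operatorname{Re}s\ge0$. Wherever the inverses exist, which is on a dense open subset of the unit polydisc,*

$$
\mathbf g(\mathbf z)=\mathbf p(\mathbf 0)\,\Pi_K\Pi_{K-1}\cdots\Pi_1,\qquad
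\Pi_k\equiv\left[z_kZ_k(s_k)-D_k\right]\left[z_kZ_{k-1}(s_{k-1})-D_k\right]^{-1}. \tag{11}
$$

*The vector $\mathbf p(\mathbf 0)$ is determined by the finite linear system (10). The entries of $\mathbf g$ and of every $Z_k$ are algebraic functions.*

## 3. Marginal Distributions

From now on we fix a level $k$. Let $W$ be its stationary waiting time, with moment generating function (MGF) $M(w)\equiv\mathbb Ee^{wW}$. Level-$k$ clients leave the waiting line in order of arrival, and their waits are unaffected by later level-$k$ arrivals. The distributional form of Little's law [11] therefore gives

$$
\mathbb Ez^{N_k}=M\big(\lambda_k(z-1)\big). \tag{12}
$$

Put $z_k=z$ with $|z|<1$, put $z_j=1$ for $j\ne k$, and write $s=\lambda_k(1-z)$. The vectors $\mathbf v_j\equiv[Z_j(s)-D_l]\mathbf 1$ do not depend on $l$. They satisfy $\mathbf v_0=s\mathbf 1$ and $\Pi_j\mathbf v_{j-1}=\mathbf v_j$ for $j<k$. The product (11) thus telescopes to

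$$
\mathbb Ez^{N_k}=P_{\rm NW}+\frac1s\,\mathbf f_k\left[zZ_k(0)-D_k\right]\left[zZ_{k-1}(s)-D_k\right]^{-1}\left[Z_{k-1}(s)-D_k\right]\mathbf 1. \tag{13}
$$

Here the constant vector $\mathbf f_k$ is the limit of $\mathbf g_k=\mathbf p(\mathbf 0)\Pi_K\cdots\Pi_{k+1}$ as $z_{k+1},\dots,z_K\to1$. By Theorem 1 and (13), *$M$ is algebraic*.

An arriving client sees the stationary state. Until this client enters service, later arrivals at levels $j\ge k$ can be ignored. So $W$ is the absorption time of a Markov chain with bounded rates. For such a variable, the following lemma, proved in Appendix B, reduces exact asymptotics to an order estimate. We write $f\lesssim g$ if $f/g$ is bounded, and $f\asymp g$ if $f\lesssim g\lesssim f$.

**Lemma 2.** *Let $W$ be the absorption time of a countable Markov chain with bounded rates and any initial law. Suppose that its MGF $M$ is algebraic, and finite for $w<\gamma$, where $\gamma>0$. Suppose also that, as $w\uparrow\gamma$, one of the following holds:*

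- *$M(w)\asymp(\gamma-w)^{-\kappa-1}$ for some $\kappa>-1$;*
- *$M'(w)\asymp(\gamma-w)^{-1/2}$, in which case set $\kappa=-3/2$.*

*Then the limit*

$$
A\equiv\lim_{w\uparrow\gamma}\frac{(\gamma-w)^{\kappa+2}M'(w)}{\gamma\,\Gamma(\kappa+2)} \tag{14}
$$

*exists in $(0,\infty)$, and $\mathbb P(W>t)\sim At^\kappa e^{-\gamma t}$. For every $\lambda>0$, the coefficient of $z^n$ in $M(\lambda(z-1))$ is asymptotic to*

$$
\frac{A\gamma}{(\lambda+\gamma)^{\kappa+1}}\,n^\kappa\left(\frac{\lambda}{\lambda+\gamma}\right)^n .
$$

The analytic structure found for the marginals in [19] also carries over. Section 4 shows that $M$ is finite at a positive argument. By the first paragraph of Appendix B, the PGF (12) is then analytic, including at infinity, outside a closed disc in the half-plane $\operatorname{Re}z>1$.

Join the finitely many singular points of its algebraic equation in this disc to one point of the disc by straight segments. A loop around the resulting star can be deformed to a circle just outside the disc, so the PGF continues to a single-valued function off the star. Expanding Cauchy's contour expresses $\mathbb P(N_k=n)$, for $n\ge1$, as an integral around finitely many poles and bounded cuts. We do not claim that these lie on the real axis.

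Since the PGF is algebraic, its coefficients also satisfy a linear recurrence with coefficients polynomial in $n$ [7, Appendix B.4]. This is the counterpart of the Legendre recurrence in [19].

## 4. Waiting-Time Distribution

### 4.1. Thresholds

The MGF $b_j(\theta)\equiv\mathbb Ee^{\theta S_j}$ is rational. Its abscissa of convergence $\eta_j\in(0,\infty)$ is a pole, whose order we denote by $a_j$. For exponential service, $\eta_j$ is the service rate and $a_j=1$.

Let $R_i$ be the remaining service time from phase $i$, and set $h_i(\theta)\equiv\mathbb Ee^{\theta R_i}$. The law of $S_j$ is a mixture of those of the $R_i$ over the phases of level $j$, and each of these phases is visited with positive probability. Hence, for each such phase and $0\le\theta<\eta_j$,

$$
1\le h_i(\theta)\lesssim b_j(\theta),\qquad
\mathbb P(R_i>t)\lesssim\mathbb P(S_j>t)\asymp(1+t)^{a_j-1}e^{-\eta_jt}. \tag{15}
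$$

The last estimate follows from Lemma 2.

For $0\le j\le K$, define

$$
\Lambda_j(\theta)\equiv\sum_{l\le j}\lambda_l\,[b_l(\theta)-1],\qquad\psi_j(\theta)\equiv c\theta-\Lambda_j(\theta).
$$

For $j\ge1$, the function $\psi_j$ is strictly concave on $[0,\min_{l\le j}\eta_l)$. It vanishes at $0$ with positive slope, and tends to $-\infty$ at the other end. We may therefore introduce three thresholds:

- $\theta_{\rm pol}$ is the positive zero of $\psi_k$ in this interval;
- $\theta_{\rm cut}$ is the maximizer of $\psi_{k-1}$, with $\theta_{\rm cut}=\infty$ if $k=1$;
- $\theta_{\rm blk}\equiv\min_{j>k}\eta_j$, with $\theta_{\rm blk}=\infty$ if $k=K$.

The first two correspond to the pole and the cut of [19]. The third describes blocking of the servers by lower levels.

For $k<K$, let $a$ be the largest $a_j$ among the levels $j>k$ with $\eta_j=\theta_{\rm blk}$. Finally, set

$$
\theta_*\equiv\min(\theta_{\rm pol},\theta_{\rm cut},\theta_{\rm blk}),\qquad
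\gamma\equiv\psi_{k-1}(\theta_*)>0, \tag{16}
$$

$$
d\equiv1\{\theta_{\rm pol}=\theta_*\}+ca\,1\{\theta_{\rm blk}=\theta_*\}, \tag{17}
$$

where the second term of (17) is zero if $k=K$.

### 4.2. Workload

Call the levels $1,\dots,k$ *upper* and the others *lower*. Let $V_{\rm up}$ be the remaining work of all upper clients present. Let $V_{\rm lo}$ be the remaining work of the lower clients that are in service, and put $V\equiv V_{\rm up}+V_{\rm lo}$. Given the state $x$, the individual remaining service times are independent, so

$$
H_{\theta,\phi}(x)\equiv\mathbb E_xe^{\theta V_{\rm up}+\phi V_{\rm lo}}
=\prod_{j\le k}b_j(\theta)^{n_j}\prod_{i\in X,\ \text{upper}}h_i(\theta)\prod_{i\in X,\ \text{lower}}h_i(\phi).
$$

We abbreviate $H_\theta\equiv H_{\theta,\theta}$. We also put $\beta(\phi)\equiv\max_{j>k}b_j(\phi)$, with $\beta\equiv1$ if $k=K$. Since $\theta_{\rm pol}<\eta_j$ for $j\le k$, the upper factors $b_j$ and $h_i$ are smooth and bounded on $[0,\theta_{\rm pol}]$.

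**Lemma 3.** *Let $\bar\theta\equiv\min(\theta_{\rm pol},\theta_{\rm blk})$.*

*(a) Uniformly over $0<\theta<\theta_{\rm pol}$ and $0<\phi<\bar\theta$ for which $\omega\equiv c\min(\theta,\phi)-\Lambda_k(\theta)$ is positive, we have $\langle H_{\theta,\phi}\rangle\lesssim\beta(\phi)^c/\omega$.*

*(b) Uniformly over $\theta_*/2\le\theta<\bar\theta$, we have $\langle H_\theta\rangle\asymp\beta(\theta)^c/\psi_k(\theta)$. In particular, $\langle H_\theta\rangle\asymp(\theta_*-\theta)^{-d}$ as $\theta\uparrow\theta_*$.*

*Proof.* Let $\mathcal A$ be the generator of the queue, and write $H=H_{\theta,\phi}$. There are three standard contributions to $\mathcal AH$.

- By first-step analysis, the phase changes and completion of a client in phase $i$ give the factor $h_i(\theta)$ the drift $-\theta h_i(\theta)$.
- Upper arrivals contribute $\Lambda_k(\theta)H$.
- Moving a waiting upper client into service leaves $H$ unchanged in the mean.

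If $c_{\rm up}$ and $c_{\rm lo}$ count the upper and lower clients in service, it follows that

$$
\mathcal AH=\left[\Lambda_k(\theta)-\theta c_{\rm up}-\phi c_{\rm lo}\right]H+\Delta. \tag{18}
$$

Here $\Delta\ge0$ accounts for transitions that start the service of a lower client. A start at level $j$ contributes its rate, times $b_j(\phi)-1$, times the product of the factors of the other clients in service.

Such a transition occurs only when no upper client waits, and there are at most $c-1$ other clients in service. So (15) gives $\Delta\lesssim\beta(\phi)^c$. Likewise, $H\lesssim\beta(\phi)^c$ whenever a server is idle. Therefore, for some constant $C$,

$$
\mathcal AH\le-\omega H+C\beta(\phi)^c. \tag{19}
$$

For large $q$, the uniformized transition matrix $I+\mathcal A/q$ maps $H$ to at most $(1-\omega/q)H+C\beta^c/q$. Iterating this inequality and applying Fatou's lemma proves (a).

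For $\phi=\theta$ we have $\omega=\psi_k(\theta)$, which gives the upper bound in (b). Since $\langle H_\theta\rangle<\infty$ and the rates are bounded, $\langle\mathcal AH_\theta\rangle=0$. Then (18) yields

$$
\psi_k(\theta)\langle H_\theta\rangle=\theta\,\big\langle(c-c_{\rm up}-c_{\rm lo})H_\theta\big\rangle+\langle\Delta\rangle .
$$

The first term on the right is bounded away from zero, which settles the case $k=K$.

If $k<K$, choose $j>k$ with $b_j(\theta)=\beta(\theta)$, and a phase $i$ of level $j$ with $h_i(\theta)\ge b_j(\theta)$. In the state with $c-1$ clients in phase $i$ and one idle server,

$$
\Delta\ge\lambda_j[\beta(\theta)-1]\beta(\theta)^{c-1}\gtrsim\beta(\theta)^c .
$$

There are finitely many such states, and each has positive probability. This proves the lower bound.

The last assertion holds because $\theta_{\rm pol}$ is a simple zero of $\psi_k$, and $\beta(\theta)\asymp(\theta_{\rm blk}-\theta)^{-a}$ when $k<K$. ∎

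### 4.3. Change of Measure

Suppose that a tagged level-$k$ client arrives at time $0$ and finds a state $x$ with all servers busy. Let $B(t)$ be the work arriving at levels $j<k$ during $(0,t]$. When the tagged client enters service at time $W$, let $Y\in\mathcal E_{c-1}$ be the configuration of the other servers and $U$ their total remaining work. Conservation of work gives

$$
V+B(W)=cW+U. \tag{20}
$$

Take $0<\theta<\theta_*$ and set $w\equiv\psi_{k-1}(\theta)$. Regard each client as carrying its whole remaining phase path as a mark. Let $\mathcal F_t$ be generated by the marks of the clients counted in $V$, together with the arrival times and marks of those counted in $B(t)$. Then $W$ is a stopping time, and $Y$ and $U$ are $\mathcal F_W$-measurable.

Define $\mathbb P^\theta_x$ by the density

$$
\exp\left[\theta V+\theta B(t)-t\Lambda_{k-1}(\theta)\right]/H_\theta(x)
$$

on $\mathcal F_t$. Under $\mathbb P_x^\theta$, the service times remain independent, and each is exponentially tilted by $\theta$. The Poisson intensity of arrivals with service time $S$ is multiplied by $e^{\theta S}$.

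The process $B(t)-ct$ now has drift $-\psi_{k-1}'(\theta)<0$. Since $W\le\inf\{t:V+B(t)\le ct\}$, we have $\mathbb E^\theta_xW<\infty$. By (20), the likelihood-ratio identity at a stopping time [3, Chapter XIII] becomes

$$
\mathbb E_x\left[\xi\,e^{wW+\theta U}\right]=H_\theta(x)\,\mathbb E^\theta_x\xi \tag{21}
$$

for every $\mathcal F_W$-measurable $\xi\ge0$.

The strong Markov property of the state process gives $\mathbb E_x[e^{\theta U}\mid W,Y]=H_\theta(Y)$, where $H_\theta(Y)=\prod_{i\in Y}h_i(\theta)\ge1$. Taking $\xi=W^m/H_\theta(Y)$ in (21), we obtain

$$
\mathbb E_x\left[W^me^{wW}\right]=H_\theta(x)\,\mathbb E_x^\theta\left[W^m/H_\theta(Y)\right],\qquad m=0,1. \tag{22}
$$

In particular, $\mathbb E_xe^{wW}\le H_\theta(x)$. This also holds when a server is idle, since then $W=0$. Hence

$$
M(w)\le\langle H_\theta\rangle<\infty. \tag{23}
$$

As $\psi_{k-1}$ increases from $0$ to $\gamma$ on $[0,\theta_*]$, the MGF is finite for all $w<\gamma$.

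For a lower bound, let $\Omega$ be the event that no lower client is in service at time $W$. On $\Omega$ the quantity $H_\theta(Y)$ is bounded. So, uniformly in $x$ and $\theta$,

$$
\mathbb E_xe^{wW}\gtrsim H_\theta(x)\,\mathbb P^\theta_x(\Omega). \tag{24}
$$

### 4.4. Order of the Singularity

We call the case $k=1$, $\theta_{\rm blk}<\theta_{\rm pol}$ *exceptional*, and defer it to Section 4.5.

**Lemma 4.** *Exclude the exceptional case, and let $w=\psi_{k-1}(\theta)$ with $\theta=\theta_*-\epsilon$. As $\epsilon\downarrow0$, we have $M(w)\asymp\epsilon^{-d}$ if $d\ge1$, and $M'(w)\asymp\epsilon^{-1}$ if $d=0$.*

*Proof.* For $d\ge1$, the upper bound follows from (23) and Lemma 3(b). There are four cases.

*Case 1: $\theta_*<\theta_{\rm blk}$ and $d=1$.* All the $h_i(\theta)$ are bounded, and so is $H_\theta(Y)$. By (22), $\mathbb E_xe^{wW}\asymp H_\theta(x)$ uniformly in $x$. The same is true of the finitely many states with an idle server. Thus $M(w)\asymp\langle H_\theta\rangle\asymp\epsilon^{-1}$.

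*Case 2: $d=0$.* Here $\theta_*=\theta_{\rm cut}<\bar\theta$. Again $H_\theta(Y)$ is bounded, so $\mathbb E_x[We^{wW}]\asymp H_\theta(x)\mathbb E^\theta_xW$. Wald's equation applied to (20) gives

$$
\psi'_{k-1}(\theta)\,\mathbb E^\theta_xW=\mathbb E^\theta_xV-\mathbb E^\theta_xU, \tag{25}
$$

and $\psi_{k-1}'(\theta)\asymp\epsilon$.

We have $H_\theta(x)\mathbb E^\theta_xV=\mathbb E_x[Ve^{\theta V}]$. The stationary mean of this quantity stays bounded, because Lemma 3(b) applies at an argument larger than $\theta_*$. Hence $M'(w)\lesssim\epsilon^{-1}$.

For the reverse bound, take $\xi=U$ in (21):

$$
H_\theta(x)\,\mathbb E^\theta_xU=\mathbb E_x\left[e^{wW}\partial_\theta H_\theta(Y)\right]\lesssim\mathbb E_xe^{wW}\le H_\theta(x).
$$

So $\mathbb E_x^\theta U$ is uniformly bounded. Also $\mathbb E^\theta_xV\ge\mathbb E_xV$. For a fixed state with $n_k$ large enough, the right-hand side of (25) is therefore at least $1$. That state alone gives $M'(w)\gtrsim\epsilon^{-1}$.

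In the two remaining cases $\theta_*=\theta_{\rm blk}$, so $H_\theta(Y)$ may be unbounded and we use (24). For a lower phase $i$, let $a(i)\ge0$ be the order of the pole of the rational function $h_i$ at $\theta_*$. For $u\ge0$,

$$
\mathbb E^\theta e^{-u\epsilon R_i}=h_i(\theta-u\epsilon)/h_i(\theta)\longrightarrow(1+u)^{-a(i)}. \tag{26}
$$

Under the tilt, $\epsilon R_i$ thus converges in law to a gamma variable of shape $a(i)$, or to zero if $a(i)=0$.

We also need a deterministic observation. Suppose that a set of clients all enter service during an interval $[t_0,W]$. At most $c$ of them are unfinished at time $W$, so their service times satisfy

$$
\sum\min(S,1)\le c\,(W-t_0)+c. \tag{27}
$$

*Case 3: $\theta_*=\theta_{\rm blk}<\theta_{\rm pol}$ and $k\ge2$.* Here $d=ca$. By (15) and the mixture representation, some lower phase $i$ has $a(i)=a$. Let $x$ be the state with all $c$ servers in phase $i$ and nobody waiting. Then $H_\theta(x)\asymp\epsilon^{-ca}$, so it suffices to bound $\mathbb P^\theta_x(\Omega)$ away from zero.

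Put $\delta\equiv\lambda_1\mathbb E\min(S_1,1)/(2c)$, and consider two independent events.

1. All $c$ initial remaining service times lie in $[1/\epsilon,(1+\delta)/\epsilon]$. By (26), the probability of this has a positive limit.
2. The sum of $\min(S,1)$ over the level-1 arrivals before time $1/\epsilon$ exceeds $c\delta/\epsilon+c$. Under $\mathbb P_x$ this has probability tending to $1$, by the law of large numbers. The tilt only increases the arrival intensity, so the same is true under $\mathbb P^\theta_x$.

If both occur, then these level-1 clients all enter service during $[1/\epsilon,W]$. By (27), $W>(1+\delta)/\epsilon$. Every lower client has then left by time $W$, so $\Omega$ occurs.

*Case 4: $\theta_*=\theta_{\rm blk}=\theta_{\rm pol}$.* Here $d=ca+1$. Write $n_{\rm up}\equiv n_1+\dots+n_k$. We first show that states with $n_{\rm up}$ at least of order $1/\epsilon$ carry a fixed fraction of $\langle H_\theta\rangle$.

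Given $\delta>0$, put $\theta'\equiv\theta-\epsilon/\delta$, and take $\epsilon$ so small that $\theta'\ge\theta_*/2$ and $c\epsilon\le\delta$. Let $C_0$ be a common Lipschitz constant on $[0,\theta_{\rm pol}]$ for the logarithms of the upper factors $b_j$ and $h_i$. If $n_{\rm up}<\delta/\epsilon$, then

$$
H_\theta(x)\le e^{C_0(n_{\rm up}+c)\epsilon/\delta}H_{\theta',\theta}(x)\le e^{2C_0}H_{\theta',\theta}(x).
$$

Concavity gives $\psi_k(\theta')\gtrsim\epsilon/\delta$. Hence, by Lemma 3(a),

$$
\big\langle H_\theta\,1\{n_{\rm up}<\delta/\epsilon\}\big\rangle\lesssim\beta(\theta)^c/\psi_k(\theta')\lesssim\delta\,\epsilon^{-d},
$$

with constants independent of $\delta$. By Lemma 3(b), we can fix $\delta$ so small that

$$
\big\langle H_\theta\,1\{n_{\rm up}\ge\delta/\epsilon\}\big\rangle\gtrsim\epsilon^{-d}. \tag{28}
$$

Now take any state with $n_{\rm up}\ge\delta/\epsilon$, and put $m_0\equiv\min_{j\le k}\mathbb E\min(S_j,1)$. Under the tilt, the variables $\min(S,1)$ of the waiting upper clients are independent, with means at least $m_0$. Chebyshev's inequality shows that their sum exceeds $c+m_0\delta/(2\epsilon)$ with probability tending to $1$, uniformly over these states. In that event, (27) gives $W>m_0\delta/(2c\epsilon)$.

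Independently, by (26), all lower clients in service finish before time $m_0\delta/(2c\epsilon)$ with probability bounded away from zero. Thus $\mathbb P^\theta_x(\Omega)\gtrsim1$ uniformly over these states. Now (24) and (28) give $M(w)\gtrsim\epsilon^{-d}$. ∎

### 4.5. Blocking of the Highest Level

In the exceptional case, $\theta_*=\theta_{\rm blk}$ and $\gamma=c\theta_*$. No later arrival overtakes the tagged client, and the tail can be estimated directly.

**Lemma 5.** *If $k=1$ and $\theta_{\rm blk}<\theta_{\rm pol}$, then $\mathbb P(W>t)\asymp t^{c(a-1)}e^{-\gamma t}$ for $t\ge1$. Consequently, $M(w)\asymp(\gamma-w)^{-c(a-1)-1}$ as $w\uparrow\gamma$.*

*Proof.* For each lower phase $i$, the state with all servers in phase $i$ has positive probability. Hence $\mathbb P(W>t)\gtrsim\max_i\mathbb P(R_i>t)^c\ge\max_{j>1}\mathbb P(S_j>t)^c$. The lower bound follows from (15).

Since $\psi_1(\theta_*)>0$, we can choose $\phi<\theta_*<\theta<\theta_{\rm pol}$ with $c\phi>\Lambda_1(\theta)$. By Lemma 3(a), $e^{\theta V_{\rm up}}$ has finite stationary mean.

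Let $R^{(l)}$ be the remaining time of the lower client at server $l$, or zero if there is none. If $W>t$, each server spends the time $(t-R^{(l)})^+$ on work counted in $V_{\rm up}$. So $V_{\rm up}\ge\sum_l(t-R^{(l)})^+$. Markov's inequality and independence given $x$ yield

$$
\mathbb P_x(W>t)\le\mathbb E_xe^{\theta V_{\rm up}}\prod_{l=1}^c\mathbb E_xe^{-\theta(t-R^{(l)})^+}.
$$

Each factor in the product equals

$$
e^{-\theta t}+\theta\int_0^te^{-\theta(t-u)}\,\mathbb P_x(R^{(l)}>u)\,du .
$$

By (15) and $\theta>\theta_*$, this is $\lesssim t^{a-1}e^{-\theta_*t}$. Averaging over $x$ gives the upper bound. The estimate for $M$ follows from $M(w)=1+w\int_0^\infty e^{wt}\mathbb P(W>t)\,dt$. ∎

## 5. Asymptotic Limits

We can now assemble the classification.

**Theorem 2.** *Consider the non-preemptive priority queue with $c$ identical servers, $K$ levels, Poisson arrivals, level-dependent phase-type service times and $r<1$. For any level $k$, define $\theta_*$ and $\gamma$ by (16), and take $\kappa$ from Table 1. Then*

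$$
\mathbb P(W>t)\underset{t\to\infty}{\sim}A\,t^\kappa e^{-\gamma t},\qquad
\mathbb P(N_k=n)\underset{n\to\infty}{\sim}\frac{A\gamma}{(\lambda_k+\gamma)^{\kappa+1}}\;n^\kappa\left(\frac{\lambda_k}{\lambda_k+\gamma}\right)^n .
$$

*The amplitude $A\in(0,\infty)$ is the limit (14) for the MGF determined by (12) and (13).*

**Table 1.** The exponent $\kappa$. For exponential service, $a=1$. A dash marks a case that cannot occur.

| Thresholds equal to $\theta_*$ | $k\ge2$ | $k=1$ |
|---|---|---|
| $\theta_{\rm pol}$ only | $0$ | $0$ |
| $\theta_{\rm cut}$ only | $-3/2$ | – |
| $\theta_{\rm pol}$ and $\theta_{\rm cut}$ only | $-1/2$ | – |
| $\theta_{\rm blk}$ only | $ca-1$ | $c(a-1)$ |
| $\theta_{\rm blk}$ and $\theta_{\rm pol}$ only | $ca$ | $ca$ |
| $\theta_{\rm blk}$ and $\theta_{\rm cut}$ only | $ca/2-1$ | – |
| all three | $(ca-1)/2$ | – |

*Proof.* By Section 3 and (23), $M$ is algebraic and finite for $w<\gamma$. It remains to verify the order hypothesis of Lemma 2. In the exceptional case, Lemma 5 does so with $\kappa=c(a-1)$. Otherwise we use Lemma 4.

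If $\theta_*<\theta_{\rm cut}$, then $d\ge1$ and $\psi'_{k-1}(\theta_*)>0$. So $\gamma-w\asymp\epsilon$, and $\kappa=d-1$.

If $\theta_*=\theta_{\rm cut}$, then $\psi'_{k-1}(\theta_*)=0$ and $\psi''_{k-1}(\theta_*)<0$. So $\gamma-w\asymp\epsilon^2$. This gives $\kappa=d/2-1$ when $d\ge1$, and $\kappa=-3/2$ when $d=0$.

Substituting (17) produces the table. Both asymptotic formulas now follow from Lemma 2 and (12). ∎

Let $\widetilde W$ be the level-$k$ waiting time when the $c$ servers are replaced by one server of speed $c$. This replaces $\psi_j(\theta)$ by $\psi_j(\theta/c)$ and multiplies all three thresholds by $c$. The rate $\gamma$, the order $a$ and the row of Table 1 are unchanged, and the new exponent is found by putting $c=1$ in that row. We obtain the following criterion for the single-server approximation.

**Corollary 1.** *Under the assumptions of Theorem 2, $W$ and $\widetilde W$ have the same decay rate. Suppose that $c\ge2$ and $k\ge2$. Then $\mathbb P(W>t)/\mathbb P(\widetilde W>t)$ has a finite positive limit if and only if $\theta_{\rm blk}>\min(\theta_{\rm pol},\theta_{\rm cut})$. Otherwise it grows like $t^{(c-1)a}$ if $\theta_{\rm blk}<\theta_{\rm cut}$, and like $t^{(c-1)a/2}$ if $\theta_{\rm blk}=\theta_{\rm cut}$.*

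The exponent $c-1$ for exponential service has a simple heuristic reading, which plays no part in the proof. A long wait $t$ begins with slow lower clients at all servers, with remaining times $y_1t,\dots,y_ct$. Higher-priority work accumulates at the tilted rate $\ell\equiv\Lambda'_{k-1}(\theta_*)$, and occupies the servers as they are released. The wait lasts $t$ when $y_1+\dots+y_c=c-\ell$ and $0\le y_l\le1$.

All such choices have the same exponential cost. For $0<\ell<c$ they form a set of dimension $c-1$. For the highest level $\ell=0$, and the set is a single point. The effect thus requires a level both above and below the tagged one, so it cannot be seen in a two-level model.

## 6. Special Cases

**Common service rate.** Let all service times be exponential with rate $\mu$, choose units with $c\mu=1$, and put $\sigma_k\equiv r_1+\dots+r_k$. Then $\tau_k$ is an M/M/1 busy period. So $Z_k(s)\mathbf 1=\zeta_k(s)\mathbf 1$, where $\zeta_k$ is the root of larger modulus of $\zeta^2-(1+\sigma_k+s)\zeta+\sigma_k=0$. Applying (11) to $\mathbf 1$ gives

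$$
\mathbf g(\mathbf z)\mathbf 1=\mathbf p(\mathbf 0)\mathbf 1\prod_{k=1}^K\frac{1-z_k\zeta_k(s_k)}{1-z_k\zeta_{k-1}(s_{k-1})},
$$

which is equivalent to the product formula of [21].

For $k\ge2$, we have $\theta_{\rm pol}=\mu(1-\sigma_k)$ and $\theta_{\rm cut}=\mu(1-\sqrt{\sigma_{k-1}})$, both smaller than $\theta_{\rm blk}$. They coincide when $\sigma_{k-1}=\sigma_k^2$. The dominant singularity $1+\gamma/\lambda_k$ is $1/\sigma_k$ in the pole regime and $1+(1-\sqrt{\sigma_{k-1}})^2/r_k$ in the cut regime. These are the critical point, pole and cut endpoint of [19], and the exponents agree with those found there.

**One slow level.** Take $K=3$ and $k=2$, with exponential service of rate $\mu$ at levels 1 and 2 and of rate $\nu$ at level 3. The values of $\theta_{\rm pol}$ and $\theta_{\rm cut}$ are as above, while $\theta_{\rm blk}=\nu$ can be chosen freely. Every row of Table 1 therefore occurs.

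For instance, if $r_1=r_2=1/4$, $\nu=\mu/4$ and $0<r_3<1/2$, then

$$
\mathbb P(W>t)\sim A\,t^{\,c-1}e^{-c\mu t/6}.
$$

The inequality $\theta_{\rm blk}<\min(\theta_{\rm pol},\theta_{\rm cut})$ is strict here. So the exponent $c-1$ persists under small changes of all the arrival and service rates.

**Two servers.** The higher-order pole can be checked without the change of measure. In the three-level model above, let $c=2$ and $\nu<\min(\theta_{\rm pol},\theta_{\rm cut})$. Suppose that the tagged client finds $j$ level-3 clients and $2-j$ level-1 clients in service, and only $n$ level-1 clients waiting. Let $f_j(n)$ be the conditional MGF of its wait. With $f_j(-1)\equiv1$, first-step analysis gives

$$
[\lambda_1+(2-j)\mu+j\nu-w]f_j(n)=\lambda_1f_j(n+1)+(2-j)\mu f_j(n-1)+j\nu f_{j-1}(n-1).
$$

Put $w=\psi_1(\theta)$, $\epsilon=\nu-\theta$ and $\alpha=\nu/[\epsilon\,b_1(\theta)]$. Let $\theta_1$ be the smaller root of $\theta_1+\nu-\Lambda_1(\theta_1)=w$. Solving in turn for $j=0,1,2$, we find

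$$
f_0(n)=b_1(\theta)^{n+1},\qquad f_1(n)=\alpha\,b_1(\theta)^{n+1}+(1-\alpha)\,b_1(\theta_1)^{n+1},
$$

$$
f_2(0)=\frac{\nu\alpha}{\epsilon}+\frac{2\nu(1-\alpha)}{\nu-\theta_1}.
$$

With $\ell=\Lambda_1'(\nu)\in(0,2)$, the ratio $\epsilon/(\nu-\theta_1)$ tends to $(1-\ell)^+/(2-\ell)$. Hence

$$
\lim_{\epsilon\downarrow0}\epsilon^2f_2(0)=\frac{\nu^2}{b_1(\nu)}\min\left(1,\frac{\ell}{2-\ell}\right)>0 .
$$

The singularity has order two, as Lemma 4 requires.

## 7. Conclusions

The product form of the joint PGF survives level-dependent phase-type service on any number of servers, once its factors are replaced by matrices. The resulting transforms are algebraic. This allows the waiting-time and marginal queue-length tails of every level to be classified by comparing three scalar thresholds.

Since a mixture of phase-type distributions is of phase type, a level may also consist of several arrival classes, each with its own service distribution. This covers the queueing structure of the ambulance application outlined in [19], to the extent that the classes within a level are served in order of arrival.

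The amplitude $A$ is given as a limit of the exact transform, and no elementary expression for it is claimed. The matrices have order $\binom{c+P-1}{c}$, where $P$ is the total number of phases, and we have not studied the numerical cost of the nested integrals. The proofs use the phase-type assumption, and exact asymptotics for general light-tailed service times are not addressed.

## Appendix A. Algebraicity of the Contour Integrals

Suppose that the entries of $Z_{k-1}$ are algebraic, and let $f(z,s)$ be an entry of $z^mL_k(z,s)^{-1}$. Then $f$ is algebraic. It is also meromorphic on the convex domain where $\operatorname{Re}s>0$ and $\operatorname{Re}[s+\lambda_k(1-z)]>0$, which contains all points with $|z|\le1$ and $\operatorname{Re}s>0$.

Let $q_0(z,s)$ be the leading coefficient of a polynomial equation for $f$. The product $q_0f$ satisfies a monic equation with polynomial coefficients. It is therefore locally bounded, and hence analytic.

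On a suitable small disc $\mathcal U$ in the $s$-plane, we can factorize

$$
q_0(z,s)=q_1(s)\prod_l\,[z-z_l(s)]^{m_l}.
$$

Here $q_1$ has no zeros, and the $z_l$ are analytic, algebraic and everywhere distinct. After shrinking $\mathcal U$, each $z_l$ satisfies either $|z_l|<1$ throughout $\mathcal U$ or $|z_l|\ge1$ throughout.

By (6), $f$ has no pole on the unit circle. Its integral is thus the sum, over the roots inside the circle, of the coefficients $f_{-1}$ in the Laurent expansions

$$
f(z_l(s)+v,s)=\sum_{j\ge-m_l}f_j(s)v^j .
$$

Let $\mathbb A$ be the field of algebraic meromorphic functions on $\mathcal U$. This Laurent series is a root of a non-zero polynomial over $\mathbb A[v]$. By the Newton–Puiseux theorem, all roots of such a polynomial are Puiseux series in $v$ whose coefficients are algebraic over $\mathbb A$. So $f_{-1}$ is algebraic.

It follows that $J_{k,m}$ is algebraic on $\mathcal U$. By the identity theorem, it is algebraic on the whole half-plane $\operatorname{Re}s>0$.

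## Appendix B. Proof of Lemma 2

Choose $q$ larger than $\gamma$ and than all the total rates of the chain. Uniformization at any rate $q'\ge q$ gives

$$
\mathbb P(W>t)=\sum_{n\ge0}u_n\,e^{-q't}\frac{(q't)^n}{n!},\qquad u_n\ge0,
$$

where the $u_n$ depend on $q'$. Hence

$$
F(w)\equiv\frac{M(w)-1}{w}=\sum_{n\ge0}\frac{u_n\,(q')^n}{(q'-w)^{n+1}} .
$$

Take first $q'=q$. The series has non-negative terms and converges for real $w<\gamma$. It therefore converges whenever $|w-q|>q-\gamma$. So $F$ and $M$ are analytic, including at infinity, outside the closed disc with centre $q$ whose boundary passes through $\gamma$.

Now take $q'=2q$, and set $u(y)\equiv\sum_nu_ny^n$ and $\rho\equiv2q/(2q-\gamma)$. Then

$$
u(y)=(2q/y)\,F(2q-2q/y),
$$

so $u$ is algebraic. The circle $|y|=\rho$ corresponds to $|w-2q|=2q-\gamma$, which meets the preceding disc only at $w=\gamma$. Thus $u$ is analytic on $|y|\le\rho$, except at $y=\rho$.

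Being algebraic, $M$ has a convergent Puiseux expansion at $\gamma$. The order hypothesis determines the exponent and the sign of its leading singular term. For some $A>0$,

$$
M(w)=M_0+\gamma A\,\Gamma(\kappa+1)\,(\gamma-w)^{-\kappa-1}[1+o(1)], \tag{29}
$$

where $M_0=M(\gamma)$ if $\kappa=-3/2$, and $M_0=0$ otherwise. Termwise differentiation gives (14).

We use the transfer theorem in the following form [7, Corollary VI.1 and Section VII.7]. Suppose that an algebraic power series has $\rho>0$ as its only singularity in $|y|\le\rho$. Suppose that near $\rho$ it equals a constant plus $C(1-y/\rho)^{-\kappa-1}[1+o(1)]$, where $C\ne0$ and $\kappa$ is not a negative integer. Then its coefficients are asymptotic to $Cn^\kappa\rho^{-n}/\Gamma(\kappa+1)$.

Since $\gamma-w\sim(2q-\gamma)(1-y/\rho)$, this theorem and (29) give

$$
u_n\rho^n\sim A\left[n/(2q-\gamma)\right]^\kappa .
$$

The uniformization formula can be written as $\mathbb P(W>t)=e^{-\gamma t}\,\mathbb E[u_N\rho^N]$, where $N$ is Poisson with mean $(2q-\gamma)t$. Fixed relative deviations of $N$ from its mean have exponentially small probability, and $u_n\rho^n$ grows at most polynomially. Therefore $\mathbb P(W>t)\sim At^\kappa e^{-\gamma t}$.

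Finally, put $z_*\equiv1+\gamma/\lambda$ and $w=\lambda(z-1)$. Every $z\ne z_*$ with $|z|\le z_*$ has $\operatorname{Re}w<\gamma$. So $z_*$ is the only singularity of $M(\lambda(z-1))$ in that disc. Since $\gamma-w=(\lambda+\gamma)(1-z/z_*)$, the transfer theorem applied to (29) gives the stated coefficient asymptotics. ∎
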